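# Coordinate-Free Priors that Generalize in Learning Machines with Singularities

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance does not have to be paid for by generalization. In a singular learning machine, a positive prior generalizes well but depends on the coordinates, whereas Jeffreys' prior is coordinate free but gains nothing from the singularities. In this paper, a coordinate-free prior $\varphi_r$ is constructed from the first $r$ derivatives of the likelihood, $\varphi_1$ being Jeffreys' prior, and three results are proven. (1) Each $\varphi_r$ is proper on every compact analytic machine, and $\varphi_2$ is the largest in a wide class of curvature priors with this property. (2) In a tanh network of any depth, $\varphi_3$ has stochastic complexity $(d_0/2)\log n+O(\log\log n)$ at almost every true subnetwork with $d_0$ parameters. No prior has a smaller coefficient, and every bounded prior density has a strictly larger one, at almost every such subnetwork. (3) When a three-layer perceptron with $M$ inputs and $N$ outputs learns the zero function, a hidden unit costs exactly $M+N+1$, $1$, and $0$ parameters under $\varphi_1$, $\varphi_2$, and $\varphi_3$.

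## 1 Introduction

Watanabe [20] compared two kinds of prior for a singular machine with $d$ parameters. The coefficient $\lambda$ of $\log n$ in the stochastic complexity is at most $d/2$ for a positive prior, and at least $d/2$ for Jeffreys' prior. For a three-layer perceptron with $K$ hidden units, of which $K_0$ are needed, he showed that a positive prior gives

$$2\lambda\le K_0(M+N+1)+(K-K_0)\min(M+1,N).$$

A positive prior is defined relative to a chosen parametrization, so the benefit of singularities seems to come from that choice. We ask whether a prior computed, like Jeffreys', by one coordinate-free local formula can have the same benefit. We show that it can have more. With two derivatives, $\min(M+1,N)$ is replaced by $1$. With three derivatives it is replaced by $0$, at any depth.

For positive priors, many coefficients have since been bounded or calculated [21,22]. The value $d_0/2$ is an upper bound for ReLU networks [14], whose units can be inactive on open sets of parameters. Redundant parts can also be suppressed by priors designed for a given architecture [13,18]. Invariant alternatives to Jeffreys' prior have been studied for regular models [9,11,19]. Information-maximizing priors are coordinate free and favor small models, but they are defined by a global optimization and change with the sample size [1,12]. The priors in this paper are fixed densities, and their formula refers neither to $n$ nor to a list of submodels.

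## 2 Stochastic Complexity

Let $p(x|w)$ be a learning machine whose parameter set $W\subset R^d$ is compact with nonempty interior. Put $\psi(w)=2\sqrt{p(\cdot|w)}$, an element of the separable Hilbert space $\mathcal H=L^2(dx)$. For a Hilbert-valued map $h$, let $[h]$ be the $d\times d$ matrix

$$[h]_{ab}=\langle\partial_ah,\partial_bh\rangle .$$

The Fisher information matrix is $I=[\psi]$. We assume the following.

**(A)** The map $\psi$ is analytic on a connected neighborhood of $W$, and $\det I$ is not identically zero.

A *compact analytic family* of machines is a map $\psi(w,\omega)$ that is jointly analytic near $W\times\Omega$, where $\Omega$ is a compact subset of a Euclidean space. Integrals of densities constructed from $I^{-1}$ are taken over $\{\det I\ne0\}$.

For independent samples from $q$, the average stochastic complexity, with the entropy term removed, is

$$F(n;\varphi)=-E\log\int\prod_{i=1}^n\frac{p(X_i|w)}{q(X_i)}\,\varphi(w)dw .$$

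It equals $G(0)+\cdots+G(n-1)$, where $G(i)\ge0$ is the Bayes generalization error after $i$ samples. Let $H(w)$ be the Kullback distance from $q$ to $p(\cdot|w)$. Whenever $F$ is considered, we also assume the following.

**(B)** We have $q=p(\cdot|w_0)$ for some $w_0\in W$, the map $w\mapsto\log(q/p(\cdot|w))$ is analytic into $L^2(q)$, and $H(w)\le C\|\psi(w)-\psi(w_0)\|^2$.

Here and below, $c$ and $C$ denote positive constants. With $F_0(n)=-\log\int e^{-nH}\varphi\,dw$, it is known [20, eq. (1); 21] that

$$F_0(n/2)-C\le F(n;\varphi)\le F_0(n).$$

The left inequality comes from a bound on the likelihood ratio that is uniform in $w$, so it needs no regularity of $\varphi$.

Let $V(\varepsilon)$ be the prior mass of $\{\|\psi(w)-\psi(w_0)\|\le\varepsilon\}$. Since $H\ge\|\psi-\psi(w_0)\|^2/4$,

$$cV(n^{-1/2})\le e^{-F_0(n)}\le\int_0^\infty\frac{n\varepsilon}{2}e^{-n\varepsilon^2/4}V(\varepsilon)d\varepsilon .$$

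Hence, for $a,b\ge0$, bounds on $V$ for small $\varepsilon$ give bounds on $F$:

$$V(\varepsilon)\ge c\varepsilon^a|\log\varepsilon|^{-b}\ \Longrightarrow\ F(n;\varphi)\le\frac a2\log n+b\log\log n+O(1),\tag{1}$$

$$V(\varepsilon)\le C\varepsilon^a|\log\varepsilon|^{b}\ \Longrightarrow\ F(n;\varphi)\ge\frac a2\log n-b\log\log n-O(1).\tag{2}$$

## 3 General Learning Machines

**Definition.** Let $(I^{ab})=I^{-1}$. Define $\Phi_j(w)\in\mathcal H^{\otimes(j+1)}$ by

$$\Phi_0=\psi,\qquad\Phi_{j+1}=\sum_{a,b}I^{ab}\,\partial_a\psi\otimes\partial_b\Phi_j .$$

For $r\ge1$ put

$$\rho=1+\sum_{j=2}^{r-1}\|\Phi_j\|^{1/(j-1)},\qquad I^{(r)}=I+\sum_{j=1}^{r-1}\rho^{2-2j}[\Phi_j].$$

The *prior of order $r$* is

$$\varphi_r(w)=\frac1{Z_r}\,\frac{\sqrt{\det I^{(r)}(w)}}{(1+\log\rho(w))^2},\tag{3}$$

where $Z_r$ is the normalizing constant.

Each $\Phi_j$ is unchanged by a change of coordinates, so $\varphi_r$ is coordinate free. The prior is also invariant under linear isometries of $\mathcal H$, and hence under reduction to a sufficient statistic. We write $\Phi_j(h)$ for the same construction applied to any immersion $h$ into a Hilbert space.

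**Remark.** For $r\le2$ we have $\rho=1$, and $\varphi_1$ is Jeffreys' prior. The tensor $\Phi_1$ is the orthogonal projection $P$ onto the tangent space $T$. If $e_1,\dots,e_d$ are orthonormal for $I(w)$, then at $w$

$$(\partial_vP)\partial_{v'}\psi=(1-P)\partial_v\partial_{v'}\psi,\qquad\|\partial_vP\|^2=2\sum_a\|(1-P)\partial_v\partial_{e_a}\psi\|^2.\tag{4}$$

Thus $\varphi_2$ adds an embedding curvature, in the sense of [2], to the Fisher metric. It is the volume of the graph $(\psi,P)$, whose closure is the Nash blowing-up [15] of the model.

To prove that $Z_r$ is finite, we first reduce to finite dimensions.

**Lemma 1** *Let $h$ be an analytic map from a neighborhood of a compact Euclidean set into a Banach space. Let $\ell_1,\ell_2,\dots$ be bounded linear functionals that separate the points of that space. Then there are $m$ and $C$ such that $\|h\|^2\le C\sum_{i\le m}(\ell_ih)^2$ on the compact set.*

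(Proof) The assertion is local. All the functions $h_i=\ell_ih$ are holomorphic on one complex polydisc. An increasing sequence of coherent ideal sheaves is locally stationary [7]. So, on a smaller polydisc, all $h_i$ belong to the ideal sheaf generated by some $h_1,\dots,h_m$. Put $s=\sum_{i\le m}h_i^2$. If $s\equiv0$, then $h\equiv0$.

Otherwise, resolution of singularities [4,10] gives a proper surjective analytic map $g$ such that $s(g(u))=a(u)u^{2k}$, with $a>0$, in coordinates centered at any given point. Here $k$ is a multi-index. Each $h_i\circ g$ is $O(|u^k|)$ near the origin, so it is divisible by $u^k$. A Taylor coefficient of $h\circ g$ at a monomial not divisible by $u^k$ is therefore annihilated by every $\ell_i$, and vanishes. Hence $h\circ g=u^k\tilde h$ with $\tilde h$ analytic, and $\|h\circ g\|^2\le C\,s\circ g$ near the origin. Properness of $g$ completes the proof. (Q.E.D.)

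**Lemma 2** *Let $h_1,\dots,h_k$ be maps into separable Hilbert spaces, defined where a scalar function $\Delta$ is nonzero. Suppose that $\Delta$ and all $\Delta h_j$ are analytic near $W\times\Omega$. Then there is a constant $C$ such that, for all $\omega\in\Omega$, all $t_j>0$, and all points $y_j$,*

$$\int_{\{w\in W;\ \Delta\neq0,\ t_j\|h_j-y_j\|\le1\ \text{for all } j\}}\sqrt{\det\sum_jt_j^2[h_j]}\ dw\le C .$$

(Proof) Let $h_{ji}$ be the coordinates of $h_j$ in an orthonormal basis. Apply Lemma 1 to the analytic map $(w,\omega,v)\mapsto\Delta^2\partial_vh_j$ on $|v|\le1$. This gives $[h_j]\le C\sum_{i\le m}[h_{ji}]$. By the Cauchy–Binet formula, the integrand is at most a constant times the sum of the absolute Jacobians of the finitely many maps

$$w\mapsto(t_{j_1}h_{j_1i_1},\dots,t_{j_d}h_{j_di_d}).$$

Each of these sends the domain of integration into a cube of side 2.

A point with nonzero Jacobian is isolated in its fiber, and the family of fibers does not depend on the $t_j$. Cover $W\times\Omega$ by finitely many closed boxes in the domain of analyticity. On these, the $h_{ji}$ are globally subanalytic, so the number of connected components of a fiber is bounded independently of the fiber and of $\omega$ [5]. The area formula gives the assertion. (Q.E.D.)

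**Theorem 1** *For every $r$ and every machine satisfying (A), $0<Z_r<\infty$. Moreover, $Z_r$ is bounded on every compact analytic family.*

(Proof) Positivity follows from $I^{(r)}\ge I$. By induction, each $\Phi_j$ is an analytic map divided by a power of $\det I$. On the set $2^k\le\rho<2^{k+1}$,

$$I^{(r)}\le[\psi]+\sum_{j=1}^{r-1}2^{-2k(j-1)}[\Phi_j].$$

On the same set, $\|\psi\|=2$, $\|\Phi_1\|=\sqrt d$, and $2^{-k(j-1)}\|\Phi_j\|\le2^{j-1}$ for $j\ge2$. By Lemma 2, the integral of $\sqrt{\det I^{(r)}}$ over this set is bounded independently of $k$ and $\omega$. Therefore $Z_r\le C\sum_{k\ge0}(1+k\log2)^{-2}$. (Q.E.D.)

We next bound the stochastic complexity by using the tangent cone of the model.

**Definition.** A *conical chart* at $q$ is an analytic map $\gamma:(-1,1)\times U\to W$, where $U\subset R^d$ is open and connected, with three properties:

- $\gamma(\varepsilon,\cdot)$ is injective for $\varepsilon>0$;
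- $\psi(\gamma(0,u))=\psi(w_0)$ for all $u$;
- $\chi(u)=\partial_\varepsilon\psi(\gamma(\varepsilon,u))|_{\varepsilon=0}$ is an immersion.

For such a chart, put

$$\mathcal N_r(u)=\bigcap_{j=1}^{r-1}\ker d\Phi_j(\chi)(u),\qquad e_r=\min_u\dim\mathcal N_r(u).$$

Thus $d=e_1\ge e_2\ge\cdots$.

**Theorem 2** *If a conical chart at $q$ exists, then*

$$F(n;\varphi_r)\le\frac{e_r}2\log n+2\log\log n+O(1),$$

*and the term $2\log\log n$ can be omitted for $r\le2$. For $r\ge d+1$, the number $e_r$ is at most the dimension of the intersection of all tangent spaces of $\chi$.*

(Proof) Write $\psi(\gamma(\varepsilon,u))=\psi(w_0)+\varepsilon\chi_\varepsilon(u)$, where $\chi_\varepsilon$ is jointly analytic and $\chi_0=\chi$. Take a closed ball $U'\subset U$ on which $\dim\mathcal N_r=e_r$. For small $\varepsilon>0$, the map $\chi_\varepsilon$ is an immersion on $U'$, so we may calculate $\varphi_r$ in the coordinate $u$.

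For $j\ge1$ we have $\Phi_j=\varepsilon^{1-j}\Phi_j(\chi_\varepsilon)$. Hence $\varepsilon\rho\le C$, and

$$I^{(r)}=\varepsilon^2[\chi_\varepsilon]+\sum_{j=1}^{r-1}(\varepsilon\rho)^{2-2j}[\Phi_j(\chi_\varepsilon)]\ \ge\ c\Big(\varepsilon^2\,\mathrm{Id}+\sum_{j=1}^{r-1}[\Phi_j(\chi_\varepsilon)]\Big).$$

By continuity, the last sum has $d-e_r$ eigenvalues bounded away from zero. Thus $\sqrt{\det I^{(r)}}\ge c\varepsilon^{e_r}$ on $U'$, and

$$V(C\varepsilon)\ge c\,\varepsilon^{e_r}|\log\varepsilon|^{-2}.$$

The logarithm is absent for $r\le2$. Eq. (1) gives the first assertion.

For the second, either $e_{d+1}=0$, or $e_r=e_{r+1}$ for some $r\le d$. In the latter case, analyticity gives an open set on which $\mathcal N_r=\mathcal N_{r+1}$ is a bundle of rank $e_r$. Let $v$ be a section of it, and let $P$ and $\Phi_j$ now refer to $\chi$.

For $\xi\in\mathcal H$, let $X_\xi$ be the vector field with $X_\xi\chi=P\xi$. Then $X_\xi\Phi_j$ is the contraction of $\Phi_{j+1}$ with $\xi$ in the first factor. Since $v\Phi_j=0$ for $1\le j\le r$, the commutator $Y=X_\xi v-vX_\xi$ satisfies

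$$Y\Phi_j=0\quad(1\le j\le r-1),\qquad Y\chi=X_\xi(v\chi).$$

Thus every derivative of a section of $d\chi(\mathcal N_r)$ lies in $d\chi(\mathcal N_r)$. This subspace of $\mathcal H$ is therefore locally constant. Its elements satisfy $P(u)\xi=\xi$ on an open set, and hence on all of $U$. (Q.E.D.)

The last result of this section explains the choice of formula (3) for $r=2$. Consider local formulas that are coordinate free and invariant under isometries of $\mathcal H$. With one derivative, the only such formula is Jeffreys', because $\|\psi\|=2$ and $\psi\perp T$.

With two derivatives, the additional datum is the component $B$ of the second derivative of $\psi$ orthogonal to $T\oplus R\psi$. In orthonormal frames, $B$ is a symmetric bilinear map $R^d\times R^d\to R^{d'}$, where $d'=d(d+1)/2$. Put $\Gamma(B)_{ab}=\sum_k\langle B_{ak},B_{bk}\rangle$. By eq. (4),

$$Z_2\varphi_2=\sqrt{\det(\tfrac32\mathrm{Id}+2\Gamma)}\ \sqrt{\det I}.\tag{5}$$

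**Definition.** A *second-order rule* is a density $\Psi(B)\sqrt{\det I}$, where $\Psi\ge0$ is a Borel function invariant under $O(d)\times O(d')$. It is *universally proper* if its integral is bounded on every compact analytic family.

For $A=(A_1,A_2)\in GL(d)\times GL(d')$, write $A\cdot B=A_2B(A_1\cdot,A_1\cdot)$.

**Theorem 3** *For a universally proper rule, there are a neighborhood $\mathcal A$ of the identity and a constant $C$ such that, for all $B$,*

$$\int_{\mathcal A}\Psi(A\cdot B)\,dA\le C\sqrt{\det(\mathrm{Id}+\Gamma(B))}.\tag{6}$$

*Suppose in addition that $\Psi$ is either a finite sum of terms $|Q|^s$, with $Q$ a polynomial and $s>0$, or a nondecreasing function of the eigenvalues of $\Gamma$. Then $\Psi\sqrt{\det I}\le CZ_2\varphi_2$ on every machine.*

(Proof) Let $x$ be uniform on $\{\pm1\}^{d+d'}$. For small $y\in R^{d+d'}$, the function

$$\iota(y)=\frac{2(2+y\cdot x)}{\sqrt{4+|y|^2}}$$

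is positive and has norm 2, so it is of the form $2\sqrt p$.

Given $B$, put $\xi=\eta(\mathrm{Id}+\Gamma(B))^{-1/2}u$, where $|u|\le1$. Both $|\xi|$ and the Hilbert–Schmidt norm of $B(\xi,\cdot)$ are at most $\eta$. For $A$ in a small fixed ball $\mathcal A_0$ about the identity, consider the machine

$$\psi(u)=\iota(y(u)),\qquad y(u)=\big(A_1^{-1}\xi,\ \tfrac12A_2B(\xi,\xi)\big).$$

The map $y$ is quadratic in $u$, with coefficients $O(\eta)$ uniformly in $A$ and $B$. For small fixed $\eta$, all these machines therefore belong to one compact analytic family. Also,

$$\sqrt{\det I(u)}\ge c\,\det(\mathrm{Id}+\Gamma(B))^{-1/2}.\tag{7}$$

In the coordinate $s=A_1^{-1}\xi$, the map $y$ is the graph of $\frac12(A\cdot B)(s,s)$. Modulo $T\oplus R\psi$, the second derivative of $\psi$ equals $2(4+|y|^2)^{-1/2}\,(0,A\cdot B)\cdot x$. In smoothly chosen orthonormal frames, the tensor of this machine is therefore $A'\cdot B$, where $A'=(A_1G_1,G_2A_2)$. The matrices $G_1,G_2$ depend smoothly on the position and slope of the graph and on nothing else. They equal the identity when position and slope vanish.

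It follows that $A'=\Lambda(A,\zeta)$, where $\zeta=(\xi,B(\xi,\xi),B(\xi,\cdot))=O(\eta)$. The smooth map $\Lambda$ does not depend on $B$, and $\Lambda(A,0)=A$. For small $\eta$, the map $\Lambda(\cdot,\zeta)$ has Jacobian at most 2 on $\mathcal A_0$, and its image contains the ball $\mathcal A$ of half the radius. Integrating the bound of universal properness over $A\in\mathcal A_0$ and using (7), we obtain (6).

If $Q$ is a polynomial, the functions $A\mapsto Q(A\cdot B)$ lie in one finite-dimensional space of polynomials. Compactness of its unit sphere gives $|Q(B)|^s\le C\int_{\mathcal A}|Q(A\cdot B)|^sdA$.

In the monotone case, restrict (6) to those $A$ whose singular values all exceed 1. There $\Gamma(A\cdot B)\ge A_1^T\Gamma(B)A_1$, so $\Psi(A\cdot B)\ge\Psi(B)$ by the min-max principle. In both cases, eq. (5) completes the proof. (Q.E.D.)

## 4 Multi-Layer Perceptron

Consider a fully connected network with $M$ inputs, $L\ge1$ hidden layers, and $N$ linear outputs. A unit $j$ receives

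$$s_j=\sum_mw_{jm}z_m,$$

where $m$ runs over the preceding layer and, for a hidden unit, also over a bias $z_0=1$. An input unit has $z_m=x_m$, and a hidden unit has $z_j=\tanh s_j$. The vector of outputs $s_j$ is denoted by $f(x,w)$, and

$$p(x,y|w)=\mu(x)\,(2\pi)^{-N/2}\exp(-\tfrac12|y-f(x,w)|^2).$$

The input density $\mu$ has compact support, and $W$ is a cube centered at the origin.

Divide the hidden units into *true* and *redundant* ones. Inputs, outputs, and the bias count as true. If $L\ge2$, we require a true unit in each hidden layer. The true regression function $f_\theta$ is computed by the true units, with parameter $\theta$ in the corresponding cube $\Theta\subset R^{d_0}$. We call $\theta$ *generic* if it is an interior point whose coordinates are linearly independent over the rationals. Almost every $\theta$ is generic.

The maps $\psi$ and $\log(q/p)$ extend holomorphically to complex $w$ near $W$. Moreover,

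$$H=\tfrac12\|f-f_\theta\|_{L^2(\mu)}^2,\qquad\|\psi-\psi(w_0)\|^2=8\int(1-e^{-|f-f_\theta|^2/8})\mu\,dx$$

are comparable, so (B) holds. The proof below also shows that $\det I\not\equiv0$. The exact set on which $I$ is nonsingular was determined in [6] for $L=1$ and in [8] for all $L$.

Let $\kappa$ be the number of connected components of the graph formed by the redundant units. For $L=1$, it is the number of redundant units. If $L\ge2$ and every hidden layer has a redundant unit, then $\kappa=1$.

**Theorem 4** *For every generic $\theta$,*

$$F(n;\varphi_1)=\frac d2\log n+O(1),$$

$$F(n;\varphi_2)\le\frac{d_0+\kappa}2\log n+O(1),$$

$$F(n;\varphi_3)\le\frac{d_0}2\log n+2\log\log n+O(1).$$

(Proof) Lemma 2 gives $V(\varepsilon)\le C\varepsilon^d$ for $\varphi_1$, which is the lower bound of [20]. By Theorem 2, it remains to find a conical chart with $e_2\le d_0+\kappa$ and $e_3\le d_0$.

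Let $a$ denote the weights from redundant to true units, and $b$ all weights and biases entering redundant units. Put

$$\gamma(\varepsilon;\theta',a,b)=(\theta+\varepsilon\theta',\ \varepsilon a,\ b).$$

We work in a small ball about a point $(0,a,b)$ such that $(\theta,a,b)$ is interior to $W$ and has rationally independent coordinates. All activations $z_j$ are evaluated at $\varepsilon=0$.

*Step 1. At the chosen point, the inputs and hidden activations are algebraically independent functions of $x$.*

We use Ax's theorem [3]: if holomorphic germs $y_1,\dots,y_k$ are rationally independent modulo constants, then the field $\mathbb C(y,e^y)$ has transcendence degree at least $k$ plus the rank of their Jacobian matrix.

Suppose the claim holds for the layers before layer $l$. Consider the functions $\sqrt{-1}\,x_m$ and the functions $2s_j$ for the $h$ hidden units in layers $1,\dots,l$. In a rational relation modulo constants, the imaginary part shows that the first $M$ coefficients vanish. The $s_j$ are affine forms in independent variables, and different layers use different variables. For each layer, the weights from one true unit of the preceding layer are rationally independent. Hence the other coefficients also vanish.

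By Ax's theorem, the field has transcendence degree at least $2M+h$. It is generated by the $2M+h$ functions $x_m$, $e^{\sqrt{-1}x_m}$, and $z_j$. This completes the induction. Since the functions are analytic, polynomials in inputs and activations that agree in $L^2(\mu)$ have the same coefficients.

*Step 2. The map $\gamma$ is a conical chart.*

For an output unit $j$, let $\delta_j$ be the $j$th unit vector of $R^N$. For a hidden unit, put $\delta_j=(1-z_j^2)\beta_j$, where

$$\beta_j=\sum_{i\ \rm true}\theta_{ij}\delta_i\quad(j\text{ true}),\qquad\beta_k=\sum_{i\ \rm true}a_{ik}\delta_i+\sum_{i\ \rm redundant}b_{ik}\delta_i\quad(k\text{ redundant}).\tag{8}$$

The sums run over the next layer. The map $g\mapsto\sqrt q\,(y-f_\theta)\cdot g$ is an isometry from $L^2(\mu;R^N)$ into $\mathcal H$. It identifies $\chi$ with

$$\chi=\sum_{i,m\ \rm true}\theta'_{im}\delta_iz_m+\sum_{i\ {\rm true},\ k\ \rm redundant}a_{ik}\delta_iz_k .$$

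By the chain rule, the derivative of $\chi$ in the coordinate of any edge $m\to j$ is $\delta_jz_m$. These polynomials span the tangent space $T$. They have degree at most two in each variable.

Each $\beta_j$ involves only variables of later layers. By downward induction, $\beta_j\ne0$ and the $\delta_j$ of one layer are linearly independent, since the coefficient of $z_j^2$ separates them.

Consider a combination $\sum t_{jm}\delta_jz_m$, and let $l$ be the first layer containing a unit $j$ with some $t_{jm}\ne0$. If $l$ is the output layer, the combination is clearly nonzero. If $l$ is hidden, then for every $j$ in layer $l$,

$$\text{the coefficient of }z_j^2\text{ is }-\beta_j\sum_mt_{jm}z_m,\tag{9}$$

and the combination is again nonzero. Hence $\chi$ is an immersion near the chosen point.

*Step 3. We have $e_2\le d_0+\kappa$.*

Let $v\in\mathcal N_2$, and let a dot denote differentiation along $v$ at fixed $x$. For redundant $k$, the function $\delta_k$ is the derivative of $\chi$ in the bias of $k$. By eq. (4),

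$$\dot\delta_k=-2z_k(1-z_k^2)\dot s_k\beta_k+(1-z_k^2)\dot\beta_k\in T .$$

Here $\dot s_k$ is a polynomial in the variables of earlier layers.

Suppose that $\dot s_i=0$ for all redundant units in layers after $k$. Then $\dot\beta_k$ involves only later variables, and the coefficient of $z_k^3$ in $\dot\delta_k$ is $2\dot s_k\beta_k$. It must vanish, so $\dot s_k=0$. By downward induction, all $\dot s_k$ and $\dot z_k$ vanish. Then $0=\dot s_k=\sum_m\dot b_{km}z_m$ gives $\dot b=0$.

Now $\dot\delta_k=(1-z_k^2)\dot\beta_k$ belongs to $T$. If it is nonzero, it contains $z_k^2$ and no variable of an earlier layer. By (9), the first layer in its expansion is therefore the layer of $k$, and $\dot\beta_k=\beta_k\sum_mt_{km}z_m$. Only the bias term can occur in this sum. In all cases,

$$\dot\beta_k=t_k\beta_k,\qquad\dot\delta_k=t_k\delta_k$$

for a constant $t_k$.

Differentiating (8) and using the independence of the $\delta_i$, we obtain $\dot a_{ik}=t_ka_{ik}$, and $t_i=t_k$ for adjacent redundant units. Thus $v$ is determined by $\dot\theta'$ and one number for each of the $\kappa$ components.

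*Step 4. We have $e_3\le d_0$.*

A vector $v\in\mathcal N_2$ is tangent to the curve $(\theta'+\tau\dot\theta',\ e^{\tau t_k}a_{ik},\ b)$. Along this curve, each $\delta_k$ is multiplied by $e^{\tau t_k}$, so $T$ is constant.

In each component choose a unit $k$ of its last layer, and fix the vector $\xi=\delta_k|_{\tau=0}$. By eq. (4), the contraction of $\Phi_2(\chi)$ with $\xi\otimes\xi$ along the curve is

$$e^{-\tau t_k}\,(1-P)\big(-2z_k(1-z_k^2)\beta_k|_{\tau=0}\big).$$

This is nonzero, because a polynomial of degree three in $z_k$ is not in $T$. Therefore $v\in\mathcal N_3$ forces $t_k=0$ on every component, and $v$ is determined by $\dot\theta'$. (Q.E.D.)

The prior $\varphi_3$ does not depend on the division into true and redundant units, so the theorem holds for all these subnetworks at once. The next theorem shows that its coefficient is optimal. Part (1) is a form of Rissanen's lower bound [17].

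**Theorem 5** *Suppose that there is at least one redundant unit.*
*(1) For every prior $\varphi$ and almost every $\theta$,*

$$F(n;\varphi)\ge\frac{d_0}2\log n-2\log\log n-O(1).$$

*In particular, $F(n;\varphi_3)=(d_0/2)\log n+O(\log\log n)$ for almost every $\theta$.*
*(2) There is $\eta>0$ such that, for every bounded prior density, the lower bound holds with $d_0+\eta$ in place of $d_0$.*

(Proof) Put $\psi_\theta=\psi(\theta,0,0)$ and $D(w)=\min_{\theta\in\Theta}\|\psi(w)-\psi_\theta\|$. By Step 2, almost all of $\Theta$ is covered by countably many balls $\Theta'$ on which $\theta\mapsto\psi_\theta$ is bi-Lipschitz. Write $V_\theta$ for the function $V$ at the true parameter $\theta$. By Fubini's theorem,

$$\int_{\Theta'}V_\theta(\varepsilon)d\theta\le C\varepsilon^{d_0}\int_{D\le\varepsilon}\varphi(w)dw.\tag{10}$$

Hence $\sum_kk^{-2}2^{kd_0}V_\theta(2^{-k})$ is finite for almost every $\theta$. For these $\theta$, we have $V_\theta(\varepsilon)\le C_\theta\varepsilon^{d_0}|\log\varepsilon|^2$, and eq. (2) proves part (1).

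The map $\psi$ is locally bi-Lipschitz where $\det I\ne0$, and $\{\psi_\theta\}$ has Hausdorff dimension at most $d_0<d$. So the zero set of the continuous subanalytic function $D$ has measure zero, and therefore dimension less than $d$. Its $t$-neighborhood has volume $O(t)$. By the Łojasiewicz inequality [4], $D$ is bounded below by a constant times a power of the distance to this set. Thus $\{D\le\varepsilon\}$ has volume $O(\varepsilon^\eta)$ for some $\eta>0$. For a bounded density, the right side of (10) is $O(\varepsilon^{d_0+\eta})$, and the same argument proves part (2). (Q.E.D.)

Finally, we show that the second-order rules of Theorem 3 cannot make redundant units free.

**Theorem 6** *Let $L=1$, with $K$ hidden units. For every true function contained in the model,*

$$F(n;\varphi_2)\ge\frac K2\log n-O(1).$$

*The same bound holds for every prior obtained by normalizing a rule covered by the last assertion of Theorem 3. If the true function is zero, then*

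$$F(n;\varphi_1)=\frac{K(M+N+1)}2\log n+O(1),$$

$$F(n;\varphi_2)=\frac K2\log n+O(1),\qquad F(n;\varphi_3)=O(\log\log n).$$

(Proof) Regard $f$ as a map into $L^2(\mu;R^N)$, so that $[f]=I$. Let $P^f$ be the projection onto its tangent space. With $\nu=y-f$,

$$\partial_v\psi=\sqrt p\ \nu\cdot\partial_vf,$$

$$\partial_v\partial_{v'}\psi=\sqrt p\,\big\{\nu\cdot\partial_v\partial_{v'}f-\partial_vf\cdot\partial_{v'}f+\tfrac12(\nu\cdot\partial_vf)(\nu\cdot\partial_{v'}f)\big\}.$$

The normal component of the first term has the same norm as $(1-P^f)\partial_v\partial_{v'}f$. The other terms have norm at most $C\|\partial_vf\|_\infty\|\partial_{v'}f\|_2$.

Apply Lemma 1 to $(w,v)\mapsto\partial_vf$, with values in the continuous functions on the support of $\mu$. As functionals take the coordinates in an orthonormal basis of $L^2(\mu;R^N)$. This gives $\|\partial_vf\|_\infty\le C\|\partial_vf\|_2$ uniformly on $W$. By eq. (4),

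$$I^{(2)}\le C([f]+[P^f]).$$

Where $\det I\ne0$, the outgoing weight vector of each hidden unit is nonzero, and rescaling it leaves $P^f$ unchanged. Hence $[P^f]$ has at least $K$ zero eigenvalues. Simultaneous diagonalization gives, for $\varepsilon\le1$,

$$\sqrt{\det([f]+[P^f])}\le\varepsilon^K\sqrt{\det(\varepsilon^{-2}[f]+[P^f])}.$$

On the set defining $V(\varepsilon)$, the function $f$ is within $C\varepsilon$ of the true function. Lemma 2, applied to $f$ and $P^f$, yields $V(\varepsilon)\le C\varepsilon^K$. Eq. (2) and Theorem 3 give the lower bounds. The statements for the zero function follow from Theorem 4 with $d_0=0$ and $\kappa=K$. (Q.E.D.)

## 5 Discussion

At distance $\varepsilon$ from a conical singularity, the Fisher volume shrinks like $\varepsilon^d$. The tangent spaces, however, turn through the same angles at every scale, and $\varphi_2$ counts this turning as volume. The remaining scale directions are detected by the growth of the curvature, which $\varphi_3$ counts. In a layered network, only the directions along the true subnetwork are then left to pay for.

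The conflict between generalization and model selection found in [20] remains. Under $\varphi_3$, networks of different widths that contain the true one have average stochastic complexities differing by only $O(\log\log n)$, for almost every true parameter. Coordinate freedom is compatible with either purpose.

Several questions are left open. For a three-layer perceptron with $K_0>0$ generic true units, we have only located the coefficient of $\varphi_2$ between $K/2$ and $\{K+K_0(M+N)\}/2$. Our estimates concern the sum of the generalization errors, not each $G(n)$ separately. Theorem 3 does not cover rules that use structure beyond the Hilbert geometry of $\sqrt p$, such as the skewness tensor. Gaussian mixtures with vanishing weights do not satisfy (A).

## 6 Conclusion

Jeffreys' prior is the first member of a sequence of proper coordinate-free priors, and two facts about the later members are proven.

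(1) With second derivatives, a connected set of redundant tanh units costs at most one parameter. This cost is exact for the three-layer perceptron at the zero function.

(2) With third derivatives, redundant units contribute nothing to the coefficient of $\log n$, at any depth. At almost every true subnetwork this is optimal among all priors, and no bounded prior density attains it.
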